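# Quantum Channel Certification with Limited Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fawzi, Flammarion, Garivier and Oufkir certify the completely depolarizing channel with $O(d_{\rm in}^2d_{\rm out}^{3/2}/\varepsilon^2)$ incoherent uses, by repeating a few Haar random experiments many times. We study how far this can be derandomized.

We first consider non-adaptive incoherent strategies whose rounds share no randomness, such as fixed tomography experiments and classical shadows. One deterministic ancilla-free experiment certifies any channel with $O((d_{\rm in}^3d_{\rm out}+d_{\rm in}^{8/3}d_{\rm out}^2)/\varepsilon^2)$ uses in the diamond distance and $O((d_{\rm in}^3d_{\rm out}+d_{\rm in}^{5/2}d_{\rm out}^2)/\varepsilon^2)$ uses in the trace distance. For the depolarizing channel we prove matching lower bounds, with no logarithmic loss. They hold against all such strategies, even with ancillas, when $\varepsilon\le c\,d_{\rm in}^{-1/3}$ and $\varepsilon\le c\,d_{\rm in}^{-1/2}$ respectively, where $c$ is an absolute constant. For fresh 2-design inputs and 2-design measurements they hold for all $\varepsilon\le c$.

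We then allow shared randomness and address those authors' question about designs. Inputs from any 3-design attain the Haar rate, and on qubits random Clifford circuits suffice for both inputs and measurements. Inputs from a 2-design may not: for $d_{\rm out}=2$, mutually unbiased inputs cost every non-adaptive ancilla-free strategy an extra factor $\log d_{\rm in}$.

## 1 Introduction

To certify a quantum channel is to decide, from few uses of an unknown channel $\mathcal N$, whether it equals a known channel $\mathcal N_0$ or is $\varepsilon$-far from it. Throughout, $a=d_{\rm in}\ge1$ and $b=d_{\rm out}\ge2$ are the input and output dimensions. For the completely depolarizing channel $\mathcal D(\rho)=\mathrm{Tr}(\rho)\mathbb I/b$, Fawzi, Flammarion, Garivier and Oufkir [FFGO23] showed that the non-adaptive incoherent complexity is $\tilde\Theta(a^2b^{3/2}/\varepsilon^2)$, in both the diamond and trace distances.

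Their algorithm asks two things of its randomness. It must be *shared* between rounds, because a constant number of random settings is reused throughout the experiment. It must also imitate the Haar measure up to the *fourth* moment, and they ask whether designs of order 3 or less would do.

Common experiments meet neither requirement. Process tomography runs through a fixed list of settings. Shadow process tomography [KTCT21] with Clifford circuits draws a new setting for each shot, and the Clifford group is only a 3-design. We quantify what each requirement is worth.

**Contribution.** Our main result concerns strategies without shared randomness. Set

$$N_\diamond=\frac{a^3b+a^{8/3}b^2}{\varepsilon^2},\qquad N_{\rm Tr}=\frac{a^3b+a^{5/2}b^2}{\varepsilon^2}.$$

A single fixed experiment certifies every target with $O(N_\diamond)$ uses in the diamond distance and $O(N_{\rm Tr})$ uses in the trace distance (Thm. 3.3). For the target $\mathcal D$, both rates are optimal up to constants under the conditions listed with Table 1 (Thm. 3.4).

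For $a=b=d$, under those conditions, the rate $d^{7/2}/\varepsilon^2$ of [FFGO23] becomes $d^{14/3}/\varepsilon^2$ in one distance and $d^{9/2}/\varepsilon^2$ in the other. Removing shared randomness thus separates the two distances. The hardest channels for the diamond distance deviate mainly on a hidden input subspace of dimension $d^{1/3}$.

The order of the design matters much less. We bound the diamond distance by a $3/2$-th moment over any 3-design of inputs (Lem. 4.1). This replaces the variance estimate of [FFGO23] and gives $O(a^2b^{3/2}/\varepsilon^2)$ for every target. For $\mathcal D$ on qubits, the measurements can be Clifford as well (Thm. 4.3). An explicit 2-design of inputs does not attain this rate non-adaptively (Thm. 4.4).

| Randomness | Lower bound (target $\mathcal D$) | Upper bound (any target) |
|---|---|---|
| Not shared, diamond distance | $\Omega(N_\diamond)$, Thm. 3.4 (∗) | $O(N_\diamond)$, Thm. 3.3 |
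| Not shared, trace distance | $\Omega(N_{\rm Tr})$, Thm. 3.4 (∗∗) | $O(N_{\rm Tr})$, Thm. 3.3 |
| Shared, 3-design inputs | $\tilde\Omega(a^2b^{3/2}/\varepsilon^2)$, [FFGO23] | $O(a^2b^{3/2}/\varepsilon^2)$, Thm. 4.3 |
| Shared, mutually unbiased inputs, $b=2$ | $\Omega(a^2\log a/\varepsilon^2)$, Thm. 4.4 | |

*Table 1. Non-adaptive incoherent certification. The starred bounds assume $\varepsilon\le1/400$. In addition, (∗) needs $\varepsilon\le a^{-1/3}/400$, or $b\le a^{1/3}$, or an isotropic strategy (Sec. 2). For (∗∗), replace the exponent $1/3$ by $1/2$.*

**Related work.** The closest result is that of Liu and Acharya [LA24]. Together with an algorithm of Yu [Yu21], it shows that certifying a *state* with fixed measurements costs $\Theta(b^2/\varepsilon^2)$. This is our case $a=1$. We borrow their idea of hiding the perturbation where the measurements carry little information, which has classical roots in [ACT20]. Multi-copy and distributed versions for states appear in [WC26, DSW26].

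For channels without shared randomness, the best bounds we know of are inherited from other problems. For $a=b=d$ they are $\tilde\Omega(d^{7/2}/\varepsilon^2)$ from [FFGO23] and the tomography cost $\tilde O(d^6/\varepsilon^2)$ [Ouf23].

With shared randomness, Rosenthal et al. [RAS+24] extended the upper bound of [FFGO23] to all targets, up to logarithmic factors that Thm. 4.3 removes. Other recent work treats adaptive or coherent testers of $\mathcal D$ [Sen26, GJD26] and unitary targets [CWZ26].

We use several standard techniques: combining a scan with a global test [BI13], median of means for shadows [HKP20], the moment expansion of a likelihood ratio [KWB19], and Levin's allocation of samples across scales [Lev87].

## 2 Preliminaries

Hermitian matrices carry the inner product $\langle X,Y\rangle=\mathrm{Tr}(XY)$, and $\|\cdot\|_p$ is the Schatten norm. Logarithms are natural. A random unit vector is a *$t$-design* if $\mathbb E\,|\phi\rangle\langle\phi|^{\otimes t}$ has its Haar value. Qubit stabilizer states form a 3-design [KG15]. In prime power dimension $p$ there are $p+1$ mutually unbiased bases, and their vectors form a 2-design [KR05].

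**Channels.** Let $C_{\mathcal N}=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|)$. We describe the unknown channel by

$$X=b\,(C_{\mathcal N}-C_{\mathcal N_0})\in\mathcal V:=\{Y=Y^\dagger:\ \mathrm{Tr}_{\rm out}Y=0\}.$$

When $\mathcal N_0=\mathcal D$ we have $C_{\mathcal N}=(\mathbb I+X)/b$, so each $X\in\mathcal V$ with $\|X\|_\infty\le1$ defines a channel. The diamond distance is

$$d_\diamond(\mathcal N,\mathcal N_0)=\frac1b\max_\sigma\big\|(\sqrt\sigma\otimes\mathbb I)X(\sqrt\sigma\otimes\mathbb I)\big\|_1,\tag{1}$$

where $\sigma$ ranges over states on $\mathbb C^a$. Restricting to pure $\sigma$ gives the trace distance $d_{\rm Tr}=\max_\rho\|(\mathcal N-\mathcal N_0)(\rho)\|_1$. A tester must distinguish $\mathcal N=\mathcal N_0$ from distance at least $\varepsilon\in(0,2]$, with error probability at most $1/3$.

For a projector $\Pi$ and a unit vector $\phi$ on the input space, write

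$$P_\Pi Y=(\Pi\otimes\mathbb I)Y(\Pi\otimes\mathbb I),\qquad Y[\phi]=(\langle\phi|\otimes\mathbb I)Y(|\phi\rangle\otimes\mathbb I).$$

The map $P_\Pi$ is an orthogonal projection of $\mathcal V$, of rank $(\operatorname{rank}\Pi)^2(b^2-1)$. Also $C_{\mathcal N}[\phi]=\mathcal N(|\bar\phi\rangle\langle\bar\phi|)$.

**Strategies.** All strategies here are incoherent and non-adaptive. Each round prepares an input, possibly entangled with an ancilla, applies $\mathcal N$ once, and measures. A strategy is **private-coin** if the settings of different rounds are drawn independently, possibly from different distributions. The final decision sees all settings and outcomes. Deterministic strategies are a special case.

Regard the setting of round $t$ as part of its outcome $x$. This outcome has probability $\mathrm{Tr}(T^t_xC_{\mathcal N})$, for operators $T^t_x\succeq0$ with $\sum_xT^t_x=\sigma_t\otimes\mathbb I$ and $\sigma_t$ a state. For continuous outcomes, read sums as integrals. Define positive semidefinite operators on $\mathcal V$ by

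$$\langle Y,F_tY'\rangle=\sum_x\frac{\mathrm{Tr}(T^t_xY)\,\mathrm{Tr}(T^t_xY')}{b\,\mathrm{Tr}\,T^t_x},\qquad F=\frac1N\sum_{t=1}^NF_t.$$

Since $\|T^t_x\|_2\le\mathrm{Tr}\,T^t_x$, we have

$$\mathrm{Tr}\,F\le1.\tag{2}$$

Split $\mathcal V=\mathcal V_0\oplus\mathcal V_1$, where $\mathcal V_0=\{Y\in\mathcal V:\mathrm{Tr}_{\rm in}Y=0\}$ and $\mathcal V_1=\{\mathbb I\otimes B:B=B^\dagger,\ \mathrm{Tr}B=0\}$. We call a strategy **isotropic** if $F$ acts as a scalar on each summand.

For example, draw each input afresh from a 2-design, and measure the POVM $\{b\,\pi(\psi)|\psi\rangle\langle\psi|\}$ of a 2-design $\pi$. Then

$$\langle Y,FY\rangle=\frac{\|Y\|_2^2+\|\mathrm{Tr}_{\rm in}Y\|_2^2}{a(a+1)b(b+1)},$$

so the strategy is isotropic. This covers shadow process tomography with global Clifford circuits.

## 3 Testing identity without shared randomness

Our experiment cycles through a fixed list of inputs and always performs the same measurement. The analysis needs only the following property. All proofs for the upper bound are in App. A.

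**Lemma 3.1.** *There are $s\le6a^2$ pure inputs and one POVM such that, for every multiple $m$ of $s$, the outcomes of $m$ uses give an estimator $\hat X\in\mathcal V$ with*

$$\mathbb E\hat X=X,\qquad\operatorname{Var}\langle u,\hat X\rangle\le27a^2b^2\|u\|_2^2/m\quad\text{for all }u\in\mathcal V.$$

*The same holds for fresh 2-design inputs and any 3-design POVM.*

The inequality $d_\diamond\le\|X\|_2/\sqrt b$ of [FFGO23] suggests testing the Hilbert–Schmidt norm of $X$. With this estimator, that approach takes $O(a^3b^2/\varepsilon^2)$ uses. We do better because the inequality can be nearly tight only if $X$ has substantial weight on a small input subspace.

**Lemma 3.2.** *Let $\Lambda(X)=\max_{\Pi\ne0}\|P_\Pi X\|_2/\sqrt{\operatorname{rank}\Pi}$. Then $d_\diamond(\mathcal N,\mathcal N_0)\le\sqrt{2/b}\;\Lambda(X)$.*

If the maximizer has small rank, we can afford to search for it. If it has large rank, then $\|X\|_2$ is large and a global test detects it.

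Let $\mathcal S_r$ be a $1/6$-net, in operator norm, of the rank-$r$ projectors on $\mathbb C^a$. A $1/12$-net of the isometries $\mathbb C^r\to\mathbb C^a$ gives one with $|\mathcal S_r|\le25^{2ar}\le2^{10ar}$. Let $t_r$ be the least power of two that is at least $13ar$.

> **Algorithm 1.** The parameters are a rank $R$ and a sample size $M=s2^h$ with $2^h\ge t_R$. Put $\zeta^2=27a^2b^2/M$.
>
> 1. Run the experiment of Lem. 3.1 for $2M$ uses. Compute $\hat X_0$ from the first $M$.
> 2. For $(\Pi,t)=(\mathbb I,4)$, and for each $(\Pi,t_r)$ with $r\le R$ and $\Pi\in\mathcal S_r$:
>    - set $u=P_\Pi\hat X_0/\|P_\Pi\hat X_0\|_2$, or $u=0$ if the denominator vanishes;
>    - cut the last $M$ uses into $t$ equal batches, giving estimators $\hat X_1,\dots,\hat X_t$;
>    - raise a flag if more than half of them satisfy $\langle u,\hat X_i\rangle>4\zeta\sqrt t$.
> 3. Answer "far" if some flag was raised, and "equal" otherwise.

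**Theorem 3.3.** *For every target $\mathcal N_0$, Algorithm 1 tests identity with $O(N_\diamond)$ uses in the diamond distance and $O(N_{\rm Tr})$ uses in the trace distance. The experiment is deterministic, ancilla-free and independent of $\mathcal N_0$. The same bounds hold for fresh 2-design inputs and a 3-design POVM.*

The exponent $8/3$ comes from balancing the two tests at $R\approx a^{1/3}$. The next theorem shows that this balance is inherent in the problem.

**Theorem 3.4.** *Let $\varepsilon\le1/400$. Suppose a private-coin strategy, possibly ancilla-assisted, tests identity to $\mathcal D$ with $N$ uses.*

1. *In either distance, $N=\Omega(a^3b/\varepsilon^2)$. In the diamond distance, also $N=\Omega(a^2b^2/\varepsilon^2)$.*
2. *In the diamond distance, $N=\Omega(N_\diamond)$ if $\varepsilon\le a^{-1/3}/400$ or the strategy is isotropic.*
3. *In the trace distance, $N=\Omega(N_{\rm Tr})$ if $\varepsilon\le a^{-1/2}/400$ or the strategy is isotropic.*

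**Sketch of the proof.** Draw a random rank-$r$ projector $\Pi$ and a random perturbation $Z$ with $P_\Pi Z=Z$. For $r=1$ this is essentially the instance of [FFGO23]. It is not yet hard enough, since a tester can detect it by repeating one setting.

By (2), $F$ has few large eigenvalues. Let $Q$ project away from their eigenvectors. The range of $Q$ need not contain any nonzero matrix supported on $\Pi$, so we use $QZ$, which is only approximately supported there. We show that this keeps the channel far from $\mathcal D$, and that the likelihood ratio is still controlled by the overlap $\langle Z,Z'\rangle$ of two independent *unprojected* samples. Estimating that overlap gives

$$N=\Omega\Big(\frac{a^2b^2}{\varepsilon^2}\min\Big\{\frac ar,\ \sqrt{ar},\ rb\Big\}\Big).\tag{3}$$

The conditions on $\varepsilon$ serve only to keep the map completely positive. The full proof is in App. B, along with the proofs of the next two statements.

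**Corollary 3.5.** *Let $\varepsilon\le1/400$. Suppose a strategy tests identity to $\mathcal D$ in the diamond distance with $O(a^2b^{3/2}/\varepsilon^2)$ uses, and is private-coin given a shared seed with $K$ values. Then $K=\Omega(a/\sqrt b+\sqrt b)$.*

The post-processing in Algorithm 1 takes time exponential in $a$, whereas the shared-randomness rate needs only collision counts. Such simple statistics cannot reach our rates. Say that a statistic has *degree $q$* if it is a sum of functions of at most $q$ outcomes each.

**Proposition 3.6.** *There is an absolute constant $c>0$ with the following property. Take a private-coin strategy with $N\le c\,a^3b^2/(\sqrt q\,\varepsilon^2)$ rounds. Assume $\varepsilon\le a^{-1/2}/400$, or that $\varepsilon\le1/400$ and the strategy is isotropic. Then for every statistic $f$ of degree $q$, some channel with $d_{\rm Tr}(\mathcal N,\mathcal D)\ge\varepsilon$ satisfies $\mathbb E_{\mathcal N}f-\mathbb E_{\mathcal D}f\le\sqrt{\operatorname{Var}_{\mathcal D}f}$.*

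## 4 Testing identity with designs of low order

We now allow a random setting to be reused. In [FFGO23], fourth moments show that a constant fraction of inputs reveal the deviation. We use a weaker statement that needs only third moments. The proofs for this section are in App. C.

**Lemma 4.1.** *Let $\phi$ be a 3-design in $\mathbb C^a$, and let $W=\|(\mathcal N-\mathcal N_0)(|\phi\rangle\langle\phi|)\|_1$. Then*

$$d_\diamond(\mathcal N,\mathcal N_0)\le3a\,\big(\mathbb E\,W^{3/2}\big)^{2/3}.$$

The point is that $3/2<2$. To find an input whose signal is $2^j$ times larger, we need about $2^{3j/2}$ times as many draws, but each draw needs $4^j$ times fewer shots. The costs of all scales therefore form a convergent series.

Clifford measurements need a separate argument, since a deviation along one Pauli operator is invisible in most Clifford bases. We detect such sparse deviations with a second, cheaper test.

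**Lemma 4.2.** *Let $b=2^n$ and $\eta\in(0,2]$. Non-adaptive measurements in uniformly random Clifford bases, each reused a predetermined number of times, distinguish $\rho=\mathbb I/b$ from $\|\rho-\mathbb I/b\|_1\ge\eta$ with $O(b^{3/2}/\eta^2)$ copies and error at most $1/3$.*

**Theorem 4.3.** *For every 3-design and every target $\mathcal N_0$, there is a non-adaptive ancilla-free tester in the diamond distance that draws its inputs from the design and makes $O(a^2b^{3/2}/\varepsilon^2)$ uses. If $\mathcal N_0=\mathcal D$ and $a,b$ are powers of two, all its inputs and measurement bases can be generated by uniformly random Clifford circuits.*

For the inputs, order three cannot in general be lowered.

**Theorem 4.4.** *Let $a\ge4$ be a prime power, $b=2$ and $\varepsilon\le1$. Consider a non-adaptive ancilla-free strategy whose inputs belong to a fixed complete set of mutually unbiased bases. Even with shared randomness and arbitrary measurements, it needs $\Omega(a^2\log a/\varepsilon^2)$ uses to test identity to $\mathcal D$, in either distance.*

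## 5 Conclusion and open problems

The rate of [FFGO23] survives the replacement of Haar unitaries by Clifford circuits. It can lose a logarithm with 2-design inputs, and it loses a polynomial factor when the rounds share no randomness.

Three questions remain.

- Does $\Omega(N_\diamond)$ hold for non-isotropic strategies when $\varepsilon\gg a^{-1/3}$ and $b\gg a^{1/3}$? Our projected perturbation may violate complete positivity there. The trace distance has the analogous gap.
- Can the *measurement* bases in Thm. 4.3 come from an arbitrary unitary 3-design? Lem. 4.2 uses the Pauli structure.
- Can $N_\diamond$ be attained in time polynomial in $ab$? Prop. 3.6 is evidence against this, but it concerns only low-degree statistics.

## A Deferred proofs of the analysis of Algorithm 1

### A.1 Proof of Lemma 3.1

Choose a prime $p\in[a,2a]$. The $s=p(p+1)\le6a^2$ vectors $e_l$ of a complete set of mutually unbiased bases of $\mathbb C^p$ satisfy $\sum_l\langle e_l|A|e_l\rangle^2=\|A\|_2^2+(\mathrm{Tr}A)^2$ for Hermitian $A$. Project them onto $\mathbb C^a$ and normalize, replacing a zero vector by any unit vector. The resulting vectors $\phi_l$ satisfy

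$$\mathbb E_l\langle\phi_l|A|\phi_l\rangle^2\ge\|A\|_2^2/(6a^2)\quad\text{for all Hermitian }A\text{ on }\mathbb C^a,\tag{4}$$

where $l$ is uniform. The inputs are the vectors $\bar\phi_l$, used cyclically. The POVM is $\{b\,\pi(\psi)|\psi\rangle\langle\psi|\}$ for a 3-design $\pi$, which can be finitely supported by Carathéodory's theorem.

For $Y\in\mathcal V$, each $Y[\phi_l]$ is traceless. Expanding $Y$ in an orthonormal Hermitian basis on the output and applying (4) gives

$$\langle Y,FY\rangle=\mathbb E_l\,\mathbb E_{\psi\sim\pi}\langle\psi|Y[\phi_l]|\psi\rangle^2=\frac{\mathbb E_l\|Y[\phi_l]\|_2^2}{b(b+1)}\ge\frac{\|Y\|_2^2}{9a^2b^2}.$$

To an outcome $(l,\psi)$, associate the orthogonal projection $\tau$ of $|\phi_l\rangle\langle\phi_l|\otimes|\psi\rangle\langle\psi|$ onto $\mathcal V$. Let $\bar\tau$ be its average over the $m$ uses. Given $l$, the probabilities of $\psi$ under $\mathcal N$ and $\mathcal N_0$ differ by $\pi(\psi)\langle\tau,X\rangle$. Hence $\hat X=F^{-1}(\bar\tau-\mathbb E_{\mathcal N_0}\bar\tau)$ is unbiased.

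For a state $\rho$ and a traceless Hermitian $B$, the 3-design property gives

$$b\,\mathbb E_\psi\langle\psi|\rho|\psi\rangle\langle\psi|B|\psi\rangle^2=\frac{\mathrm{Tr}B^2+2\,\mathrm{Tr}\rho B^2}{(b+1)(b+2)}\le\frac{3\|B\|_2^2}{b(b+1)}.$$

Apply this with $B=Y[\phi_l]$ and $Y=F^{-1}u$. The rounds are independent, so

$$\operatorname{Var}\langle u,\hat X\rangle\le\frac3m\langle Y,FY\rangle=\frac3m\langle u,F^{-1}u\rangle\le\frac{27a^2b^2}m\|u\|_2^2.$$

A 2-design also satisfies (4), and the same computation applies when $l$ is drawn afresh in each round. ∎

### A.2 Proof of Lemma 3.2

Take the optimal $\sigma$ in (1), with eigenvalues $p_1\ge\dots\ge p_a$, and put $p_{a+1}=0$. Let $\Pi_r$ project onto its first $r$ eigenvectors, so that $\sigma=\sum_r(p_r-p_{r+1})\Pi_r$.

In this eigenbasis, view $X$ as an $a\times a$ array of $b\times b$ blocks. Let $T$ consist of the blocks above the diagonal and one half of each diagonal block. Then $X=T+T^\dagger$, and triangularity gives

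$$\|T(\Pi_r\otimes\mathbb I)\|_2^2\le\tfrac12\|P_{\Pi_r}X\|_2^2\le\tfrac12r\Lambda^2.$$

Since $\sum_rr(p_r-p_{r+1})=1$, it follows that

$$\|T(\sqrt\sigma\otimes\mathbb I)\|_2^2=\sum_r(p_r-p_{r+1})\|T(\Pi_r\otimes\mathbb I)\|_2^2\le\tfrac12\Lambda^2.$$

By the triangle and Hölder inequalities,

$$b\,d_\diamond\le2\|\sqrt\sigma\otimes\mathbb I\|_2\,\|T(\sqrt\sigma\otimes\mathbb I)\|_2\le\sqrt{2b}\,\Lambda.\qquad∎$$

### A.3 Proof of Theorem 3.3

**False alarms.** Fix a pair $(\Pi,t)$ and condition on $\hat X_0$. By Chebyshev's inequality, each batch has $|\langle u,\hat X_i-X\rangle|>4\zeta\sqrt t$ with probability at most $1/16$. So at least half of the batches do so with probability at most $2^t16^{-t/2}=2^{-t}$. If $X=0$, the probability of any flag is therefore at most

$$2^{-4}+\sum_{r\ge1}2^{10ar-13ar}\le\tfrac1{16}+\tfrac17<\tfrac13.$$

**Detection by one pair.** Put $x=\|P_\Pi X\|_2$ and $\nu=\operatorname{rank}P_\Pi$. We claim that $(\Pi,t)$ raises a flag with probability at least $13/16$ whenever

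$$x^2\ge1024\,\zeta^2\big(t+\sqrt{\nu t}\big).\tag{5}$$

Let $E=P_\Pi(\hat X_0-X)$. By Lem. 3.1 and Markov's inequality, with probability at least $14/16$ we have both $\|E\|_2\le4\zeta\sqrt\nu$ and $|\langle E,P_\Pi X\rangle|\le4\zeta x$. By (5), $4\zeta x\le x^2/2$. On this event,

$$\langle u,X\rangle\ge\frac{x^2/2}{x+4\zeta\sqrt\nu}\ge\min\Big\{\frac x4,\frac{x^2}{16\zeta\sqrt\nu}\Big\}>8\zeta\sqrt t.$$

The flag is then raised except with probability $2^{-t}\le1/16$, which proves the claim.

For $\Pi\in\mathcal S_r$ we have $t+\sqrt{\nu t}\le26r(a+b\sqrt{ar})$. For the pair $(\mathbb I,4)$ we have $t+\sqrt{\nu t}\le4ab$.

**Diamond distance.** Suppose $d_\diamond\ge\varepsilon$, so that $\Lambda^2\ge\varepsilon^2b/2$ by Lem. 3.2. Let $\Pi$ attain $\Lambda$ and have rank $r$.

If $r>R$, then $\|X\|_2^2\ge R\varepsilon^2b/2$.

If $r\le R$, take $\Pi'\in\mathcal S_r$ within $1/6$ of $\Pi$. Let $\Pi''$ project onto the sum of their ranges, so its rank is at most $2r$. Then

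$$\|P_\Pi X-P_{\Pi'}X\|_2\le2\|\Pi-\Pi'\|_\infty\|P_{\Pi''}X\|_2\le\tfrac13\sqrt{2r}\,\Lambda\le\tfrac12\sqrt r\,\Lambda.$$

Hence $\|P_{\Pi'}X\|_2^2\ge r\varepsilon^2b/8$.

In both cases, some pair satisfies (5) once

$$M\ge C\,\frac{a^2b}{\varepsilon^2}\Big(a+b\sqrt{aR}+\frac{ab}R\Big)$$

for a large absolute constant $C$. Choose $R=\min\{b,\lceil a^{1/3}\rceil\}$, which makes the right side $O(N_\diamond)$. Moreover $M/s\ge Cab/24\ge26aR\ge t_R$, as the algorithm requires.

**Trace distance.** Take $R=1$. The function $g(A)=\|\mathrm{Tr}_{\rm in}[(A\otimes\mathbb I)X]\|_2$ is a seminorm, and $g(\Pi)=\|P_\Pi X\|_2$ for rank-one $\Pi$. Let $\Pi$ maximize $g$ among rank-one projectors. If $d_{\rm Tr}\ge\varepsilon$, then (1) and Cauchy–Schwarz give $g(\Pi)\ge\varepsilon\sqrt b$.

For the nearest $\Pi'\in\mathcal S_1$, the matrix $\Pi-\Pi'$ is a difference of two rank-one projectors times a scalar of size at most $1/6$. So $g(\Pi')\ge\frac23g(\Pi)$. Thus (5) holds once $M\ge Ca^2b(a+b\sqrt a)/\varepsilon^2=CN_{\rm Tr}$. ∎

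## B Lower bounds without shared randomness

We use a standard fact. If $Z$ is uniform on the unit sphere of $\mathbb R^\nu$, then for every $y$ and every even $j$,

$$\mathbb E\langle y,Z\rangle^j\le(j-1)!!\,\|y\|^j\nu^{-j/2},\qquad\text{and hence}\qquad\mathbb E\,e^{\langle y,Z\rangle}\le e^{\|y\|^2/(2\nu)}.\tag{6}$$

### B.1 Construction

Fix a private-coin strategy and $\varepsilon\le1/400$. We choose a rank $r$ and a $k$-dimensional space $\mathcal O$ of traceless Hermitian output matrices. We then work in $\mathcal U=\mathrm{Herm}(\mathbb C^a)\otimes\mathcal O\subseteq\mathcal V$. There are two cases.

- **Case 1.** Here $r=k=1$. Let $B_0$ be diagonal with $\lfloor b/2\rfloor$ entries $+1$ and as many entries $-1$, rescaled so that $\|B_0\|_2=1$. Then $\|B_0\|_\infty\le\sqrt{2/b}$. Let $\mathcal O$ be spanned by $B=VB_0V^\dagger$. Over Haar random $V$, the projection onto $\mathcal U$ averages to $1/(b^2-1)$ times the identity of $\mathcal V$. By (2), we can fix $V$ so that the compression of $F$ to $\mathcal U$ has trace at most $1/(b^2-1)$.
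- **Case 2.** Here $k=b^2-1$, so $\mathcal U=\mathcal V$, and $1\le r\le a$. We assume that $\varepsilon\le\sqrt{r/a}/400$ or that the strategy is isotropic.

In both cases, the compression of $F$ to $\mathcal U$ has trace at most $k/(b^2-1)$. Let $Q$ project onto the span of its eigenvectors with eigenvalue at most

$$\kappa=\frac{100}{a^2(b^2-1)}.$$

Then $QFQ\preceq\kappa Q$, and the range of $Q$ has codimension at most $a^2k/100$ in $\mathcal U$.

Draw a Haar random projector $\Pi$ of rank $r$. Then draw $Z$ uniformly from the unit sphere of $P_\Pi\mathcal U$, a space of dimension $\nu=r^2k$. Set

$$X=\gamma\,QZ,\qquad\gamma=20\varepsilon\sqrt{rb}.$$

Define the event

$$\mathcal G=\Big\{\|QZ\|_2^2\ge\tfrac12,\quad\|Z\|_\infty\le\tfrac{10}{\sqrt{rb}},\quad\|X\|_\infty\le1\Big\}.$$

It is invariant under $Z\mapsto-Z$.

**Lemma B.1.** *We have $\mathbb P(\mathcal G)\ge1/2$. On $\mathcal G$, the matrix $(\mathbb I+X)/b$ is the Choi matrix of a channel with $d_\diamond(\mathcal N,\mathcal D)\ge\varepsilon$. If $r=1$, then also $d_{\rm Tr}(\mathcal N,\mathcal D)\ge\varepsilon$.*

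*Proof.* On $\mathcal G$ we have $X\in\mathcal V$ and $\|X\|_\infty\le1$, so $X$ defines a channel. Moreover,

$$\|P_\Pi X\|_1\ge\frac{\langle X,Z\rangle}{\|Z\|_\infty}=\frac{\gamma\|QZ\|_2^2}{\|Z\|_\infty}\ge\varepsilon rb.$$

Taking $\sigma=\Pi/r$ in (1) gives both distance claims. It remains to bound the probability of each condition in $\mathcal G$.

*First condition.* The map $A\mapsto\mathbb E\,\Pi A\Pi$ commutes with unitary conjugation, has trace $r^2$, and has eigenvalue $r/a$ on $\mathbb I$. For $a\ge2$, its eigenvalue on traceless matrices is therefore $(r^2-r/a)/(a^2-1)\le r^2/a^2$.

So the covariance $\mathbb EP_\Pi/\nu$ of $Z$ on $\mathcal U$ has $k$ eigenvalues equal to $1/(rak)$, and all others are at most $1/(a^2k)$. The codimension bound then gives

$$\mathbb E\|Z-QZ\|_2^2\le\frac1{100}+\min\Big\{\frac1a,\frac a{100}\Big\}\le0.11.$$

By Markov's inequality, the first condition fails with probability at most $0.22$.

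*Other conditions, Case 1.* Both $Z$ and $QZ$ have the form $A\otimes B$ with $\|A\|_2\le1$. Their operator norms are at most $\sqrt{2/b}$, so both conditions always hold.

*Other conditions, Case 2.* Condition on $\Pi$. Let $\Gamma$ be a linear Hilbert–Schmidt contraction from $P_\Pi\mathcal U$ to the Hermitian $m\times m$ matrices. For a unit vector $v$, (6) gives

$$\mathbb P\big(|\langle v|\Gamma Z|v\rangle|>4\sqrt{m/\nu}\big)\le2e^{-8m}.$$

A $1/4$-net of the unit sphere of $\mathbb C^m$ has at most $81^m$ points and captures half of the operator norm. Hence $\|\Gamma Z\|_\infty\le8\sqrt{m/\nu}$ except with probability $2(81e^{-8})^m\le0.06$.

Apply this to $Z$ with $m=rb$, and to $QZ$ with $m=ab$. Since $\nu\ge\frac34r^2b^2$, except with probability $0.12$ we have

$$\|Z\|_\infty\le10/\sqrt{rb},\qquad\|X\|_\infty\le200\,\varepsilon\sqrt{a/r}.$$

This suffices if $\varepsilon\le\sqrt{r/a}/400$.

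If the strategy is isotropic, then $Q$ is a sum of some of the projections onto $\mathcal V_0$ and $\mathcal V_1$. The projection onto $\mathcal V_1$ is $Z\mapsto\frac{\mathbb I}a\otimes\mathrm{Tr}_{\rm in}Z$, which does not increase the operator norm. Thus $\|QZ\|_\infty\le2\|Z\|_\infty$, and $\|X\|_\infty\le400\varepsilon\le1$. ∎

### B.2 The likelihood ratio

Draw $X$ conditioned on $\mathcal G$, and put $\ell_{t,X}(x)=\mathrm{Tr}(T^t_xX)/\mathrm{Tr}\,T^t_x$. The likelihood ratio of the resulting mixture against $\mathcal D$ is

$$L=\mathbb E_X\prod_{t=1}^N\big(1+\ell_{t,X}(x_t)\big)=\sum_{J\subseteq[N]}L_J,\qquad L_J=\mathbb E_X\prod_{t\in J}\ell_{t,X}(x_t).$$

Under $\mathcal D$ the outcomes are independent, and

$$\mathbb E_{\mathcal D}\,\ell_{t,X}=\tfrac1b\mathrm{Tr}[(\sigma_t\otimes\mathbb I)X]=0,\qquad\mathbb E_{\mathcal D}\,\ell_{t,X}\ell_{t,X'}=\langle X,F_tX'\rangle.$$

In particular, the $L_J$ are orthogonal. Put

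$$\theta=N\kappa\gamma^2=\Theta\big(N\varepsilon^2r/(a^2b)\big).\tag{7}$$

**Lemma B.2.** *Let $Z,Z'$ be independent, unconditioned samples. For $j\ge1$, the sum $\sum_{|J|=j}\mathbb E_{\mathcal D}L_J^2$ vanishes if $j$ is odd. If $j$ is even, it is at most $4\theta^j\,\mathbb E\langle Z,Z'\rangle^j/j!$.*

*Proof.* Let $m_j=\mathbb E[Z^{\otimes j}\mid\mathcal G]$. This is a symmetric tensor, and it is zero for odd $j$. For $|J|=j$,

$$\mathbb E_{\mathcal D}L_J^2=\mathbb E_{X,X'}\prod_{t\in J}\langle X,F_tX'\rangle=\gamma^{2j}\Big\langle m_j,\Big(\bigotimes_{t\in J}QF_tQ\Big)m_j\Big\rangle.$$

In the expansion of $(\sum_tQF_tQ)^{\otimes j}$, every term is positive semidefinite, and each $J$ occurs in $j!$ orders. Therefore

$$\sum_{|J|=j}\mathbb E_{\mathcal D}L_J^2\le\frac{\gamma^{2j}}{j!}\big\langle m_j,(N\,QFQ)^{\otimes j}m_j\big\rangle\le\frac{\theta^j}{j!}\|m_j\|^2.$$

Finally, $\|m_j\|^2$ is the mean of $\langle Z,Z'\rangle^j$ with both samples conditioned on $\mathcal G$. For even $j$, removing the conditioning costs a factor at most $\mathbb P(\mathcal G)^{-2}\le4$. ∎

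### B.3 The overlap

**Lemma B.3.** *There is an absolute constant $c>0$ such that $\mathbb E\,e^{\theta\langle Z,Z'\rangle}\le1.1$ in Case 1 if $\theta\le ca$, and in Case 2 if $\theta\le c\min\{a\sqrt k,\ \sqrt{ar^3k},\ r^2k\}$.*

*Proof.* Let $\omega=\mathrm{Tr}(\Pi\Pi')$. For $r=1$,

$$\mathbb E\,\omega^j=\binom{a+j-1}j^{-1}\le\frac{j!}{a^j}.\tag{8}$$

In Case 1 we have $\langle Z,Z'\rangle=\pm\omega$, so the expectation is at most $1/(1-\theta/a)$.

In Case 2, condition on $\Pi$ and $\Pi'$. A standard Gaussian vector $g$ in $P_{\Pi'}\mathcal U$ can be written $g=\|g\|Z'$, with independent factors and $\mathbb E\|g\|^2=\nu$. By (6) and then Jensen's inequality,

$$\mathbb E\,e^{\theta\langle Z,Z'\rangle}\le\mathbb E\exp\frac{\theta^2\|P_\Pi Z'\|_2^2}{2\nu}\le\mathbb E\exp\frac{\theta^2\|P_\Pi g\|_2^2}{2\nu^2}=\prod_i\Big(1-\frac{\theta^2\lambda_i}{\nu^2}\Big)^{-1/2}.$$

Here $\lambda_i\in[0,1]$ are the eigenvalues of $P_{\Pi'}P_\Pi P_{\Pi'}$. The map $A\mapsto\Pi\Pi'A\Pi'\Pi$ has trace $\omega^2$, so $\sum_i\lambda_i=k\omega^2$. For $\theta\le\nu/2$, the product is thus at most $e^{\beta\omega^2}$, where $\beta=\theta^2/(r^4k)$.

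We now average over the projectors. By [MM13], a 1-Lipschitz function of a Haar unitary $U\in\mathbb U(a)$, in the Hilbert–Schmidt metric, exceeds its mean by $y$ with probability at most $e^{-ay^2/12}$. With $\Pi'=U\Pi U^\dagger$, the function $\sqrt\omega=\|\Pi U\Pi\|_2$ is 1-Lipschitz. Its mean is at most $\sqrt{\mathbb E\omega}=r/\sqrt a$.

So $\xi=(\sqrt\omega-r/\sqrt a)_+$ satisfies $\mathbb P(\xi^2>y)\le e^{-ay/12}$. Also $\xi^2\le\omega\le r$, and hence

$$\omega^2\le8r^4/a^2+8\xi^4\le8r^4/a^2+8r\xi^2.$$

It follows that

$$\mathbb E\,e^{\beta\omega^2}\le\frac{\exp(8\beta r^4/a^2)}{1-96\beta r/a}\le\frac{e^{8c^2}}{1-96c^2}.$$

This is at most $1.1$ for small $c$. ∎

### B.4 Proof of Theorem 3.4

For a correct tester, the outcome distributions under $\mathcal D$ and under the mixture have total variation distance at least $1/3$. Hence $\mathbb E_{\mathcal D}(L-1)^2\ge4/9$.

On the other hand, Lem. B.2 and the symmetry of $Z$ give

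$$\mathbb E_{\mathcal D}(L-1)^2\le4\big(\mathbb E\,e^{\theta\langle Z,Z'\rangle}-1\big).$$

Under the hypothesis of Lem. B.3, this is at most $0.4<4/9$. So that hypothesis must fail.

By (7), Case 1 yields $N=\Omega(a^3b/\varepsilon^2)$ in both distances. Case 2 yields (3) in the diamond distance, and in the trace distance when $r=1$. We now choose $r$.

1. With $r=a$, Case 2 is available for all $\varepsilon\le1/400$, and (3) gives $\Omega(a^2b^2/\varepsilon^2)$.
2. If $b\le a^{1/3}$, Case 1 already gives $\Omega(N_\diamond)$. Otherwise take $r=\lceil a^{1/3}\rceil$. Then $\sqrt{r/a}\ge a^{-1/3}$, so Case 2 is available, and the minimum in (3) is at least $a^{2/3}/2$.
3. If $b\le\sqrt a$, Case 1 already gives $\Omega(N_{\rm Tr})$. Otherwise take $r=1$, for which the minimum in (3) is $\sqrt a$. ∎

### B.5 Proof of Corollary 3.5

Let $F^{(1)},\dots,F^{(K)}$ be the operators of the strategy for the $K$ seed values. Run the construction with their unweighted average $F$, which satisfies (2). Then $QF^{(i)}Q\preceq K\kappa Q$ for every $i$, so Lem. B.2 holds for each seed with $K\theta$ in place of $\theta$.

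Some seed must give total variation distance at least $1/3$. The proof of Thm. 3.4(1) then shows that $KN=\Omega((a^3b+a^2b^2)/\varepsilon^2)$. Substituting $N=O(a^2b^{3/2}/\varepsilon^2)$ gives the claim. ∎

### B.6 Proof of Proposition 3.6

Use Case 2 with $r=1$. Then $\langle Z,Z'\rangle=\omega\langle B,B'\rangle$, where $B,B'$ are independent uniform unit vectors in $\mathcal O$, independent of $\omega$. By (6) and (8), for even $j\le q$,

$$\frac{\theta^j}{j!}\mathbb E\langle Z,Z'\rangle^j\le\Big(\frac{\theta\sqrt q}{a\sqrt k}\Big)^j\le3^{-j},$$

provided $c$ is small. Lem. B.2 then gives $\sum_{1\le|J|\le q}\mathbb E_{\mathcal D}L_J^2\le1/2$.

A statistic of degree $q$ is orthogonal to every $L_J$ with $|J|>q$. By Cauchy–Schwarz,

$$\mathbb E_{\mathcal D}[(L-1)f]\le\sqrt{\operatorname{Var}_{\mathcal D}(f)/2}.$$

The left side is the average of $\mathbb E_{\mathcal N}f-\mathbb E_{\mathcal D}f$ over our $\varepsilon$-far channels, so one of them satisfies the claim. ∎

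## C Deferred proofs for designs of low order

### C.1 Proof of Lemma 4.1

Let $\Delta=C_{\mathcal N}-C_{\mathcal N_0}$. By (1) and trace-norm duality, $d_\diamond=\mathrm{Tr}(\Delta Y)$ for some Hermitian $Y$ and some state $\sigma$ with $-\sigma\otimes\mathbb I\preceq Y\preceq\sigma\otimes\mathbb I$.

The vector $\chi=\bar\phi$ is also a 3-design, and $W=\|\Delta[\chi]\|_1$. Its first two moments give

$$\mathbb E\,\Delta[\chi]=\frac{\mathrm{Tr}_{\rm in}\Delta}a,\qquad\mathbb E\,\mathrm{Tr}\big(\Delta[\chi]Y[\chi]\big)=\frac{\mathrm{Tr}(\Delta Y)+\mathrm{Tr}(\mathrm{Tr}_{\rm in}\Delta\ \mathrm{Tr}_{\rm in}Y)}{a(a+1)}.$$

Combining these identities,

$$d_\diamond=a\,\mathbb E\,\mathrm{Tr}\Big(\Delta[\chi]\big((a+1)Y[\chi]-\mathrm{Tr}_{\rm in}Y\big)\Big)\le a\,\mathbb E\Big[W\cdot\big((a+1)\langle\chi|\sigma|\chi\rangle+1\big)\Big].$$

The third moment gives

$$(a+1)^3\,\mathbb E\langle\chi|\sigma|\chi\rangle^3\le\frac{6(a+1)^2}{a(a+2)}\le8.$$

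So the factor multiplying $W$ has $L^3$ norm at most $3$, and Hölder's inequality concludes. ∎

### C.2 Proof of Lemma 4.2

For each non-identity Pauli string $P$, let $c_P=\mathrm{Tr}(\rho P)$. A random Clifford basis jointly measures a random set $S$ of $b-1$ commuting strings. By Parseval's identity, its outcome distribution $p$ satisfies

$$b\,\|p-\mathrm{unif}\|_2^2=\sum_{P\in S}c_P^2.$$

The Clifford group acts transitively on strings, and on ordered pairs of distinct commuting strings. So a given string lies in $S$ with probability $1/(b+1)$, and two distinct strings do so with probability at most $2/((b+1)(b+2))$.

Take weights $x_P\in[0,1]$ and put $\mu=\sum_Px_P/(b+1)$. The sum $\sum_{P\in S}x_P$ has mean $\mu$ and second moment at most $\mu+2\mu^2$. By the Paley–Zygmund inequality,

$$\mathbb P\Big(\sum_{P\in S}x_P\ge\frac\mu2\Big)\ge\frac{\min\{\mu,1\}}{12}.\tag{9}$$

We also use the collision test [DGPP19]. For $\delta\le1$, it distinguishes $p=\mathrm{unif}$ from $b\|p-\mathrm{unif}\|_2^2\ge\delta$ with $O(\sqrt b/\delta)$ samples and any fixed error probability.

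Run the following two tests, and reject if either does.

- **Dense test.** Draw $200$ bases. In each, run the collision test with $\delta=\eta^2/(6b)$ and error $1/2000$. Reject if any run rejects.
- **Sparse test.** For each $j=1,\dots,n$, draw $300nb2^{-j}$ bases and measure $O(n2^j/\eta^2)$ copies in each. Reject if some empirical $c_P$, with $P$ measured by a level-$j$ basis, has modulus at least $2^{-j/2}\eta/2$.

The total cost is $O((b^{3/2}+n^3b)/\eta^2)=O(b^{3/2}/\eta^2)$.

The sparse test makes $O(nb^2)$ estimates. By Hoeffding's inequality, with probability at least $0.9$ every level-$j$ estimate has error less than $2^{-j/2}\eta/2$, simultaneously for all $j$. So $\mathbb I/b$ is rejected with probability at most $0.2$ in total.

Now suppose $\|\rho-\mathbb I/b\|_1\ge\eta$. Then $\sum_Pc_P^2=b\|\rho-\mathbb I/b\|_2^2\ge\eta^2$, so the weights $w_P=\min\{c_P^2/\eta^2,1\}$ sum to at least $1$.

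*If the strings with $w_P\le1/b$ carry weight at least $1/2$,* apply (9) with $x_P=bw_P$ on those strings and $x_P=0$ elsewhere. Here $\mu\ge1/3$. So each basis has $\sum_{P\in S}c_P^2\ge\eta^2/(6b)$ with probability at least $1/36$. The dense test rejects with probability at least $0.99$.

*Otherwise,* for some $j\le n$, the strings with $2^{-j}<w_P\le2^{1-j}$ carry weight at least $1/(2n)$. There are then at least $2^j/(4n)$ of them. By (9) applied to their indicator, a random basis measures one of them with probability at least $2^j/(72nb)$. Such a string has $|c_P|>2^{-j/2}\eta$. The sparse test therefore rejects with probability at least $0.9-e^{-4}>2/3$. ∎

### C.3 Proof of Theorem 4.3

Any known $b$-dimensional state can be certified to trace norm $\eta$ with $O(b^{3/2}/\eta^2)$ non-adaptive single-copy measurements [CLO22]. Majority voting reduces the error to $\delta$ at the cost of a factor $O(\log(1/\delta))$. For the Clifford statement, use Lem. 4.2 instead and take stabilizer states as the design.

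For each $j\ge0$ with $\eta_j:=2^j\varepsilon/(6a)\le2$, draw $n_j=\lceil6\cdot2^{3j/2}\rceil$ independent inputs $\phi$ from the design. For each one, test $\mathcal N(|\phi\rangle\langle\phi|)$ against $\mathcal N_0(|\phi\rangle\langle\phi|)$ with precision $\eta_j$ and error $2^{-j}/(8n_j)$. Reject if any test rejects. The number of uses is

$$O\Big(\frac{a^2b^{3/2}}{\varepsilon^2}\sum_{j\ge0}(j+1)2^{-j/2}\Big)=O\Big(\frac{a^2b^{3/2}}{\varepsilon^2}\Big).$$

If $\mathcal N=\mathcal N_0$, the rejection probability is at most $\sum_j2^{-j}/8=1/4$.

Suppose $d_\diamond\ge\varepsilon$, and let $q_j=\mathbb P(W\ge\eta_j)$. Lem. 4.1 and the bound $W\le2$ give

$$(2\eta_0)^{3/2}\le\mathbb E\,W^{3/2}\le\eta_0^{3/2}+\sum_j(2\eta_j)^{3/2}q_j.$$

Hence $\sum_j2^{3j/2}q_j\ge1/2$. The probability that no level $j$ draws an input with $W\ge\eta_j$ is at most $\exp(-\sum_jn_jq_j)\le e^{-3}$. If such an input is drawn, its test rejects except with probability $1/48$. The total error is below $1/3$. ∎

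### C.4 Proof of Theorem 4.4

Pair up vectors within each basis. This gives $m=(a+1)\lfloor a/2\rfloor$ disjoint pairs $(v_i,v_i')$. With $\sigma_z$ the Pauli matrix, define

$$\mathcal N_i(\rho)=\mathrm{Tr}(\rho)\frac{\mathbb I}2+\frac\varepsilon2\big(\langle v_i|\rho|v_i\rangle-\langle v_i'|\rho|v_i'\rangle\big)\sigma_z.$$

This is a measure-and-prepare channel with $d_{\rm Tr}(\mathcal N_i,\mathcal D)=\varepsilon$. By orthogonality and unbiasedness, it outputs exactly $\mathbb I/2$ on every allowed input other than $v_i$ and $v_i'$.

Fix the random choices of the strategy. Let $N_i$ count the rounds whose input lies in pair $i$, and let $L_i$ be the likelihood ratio of $\mathcal N_i$ against $\mathcal D$. The $L_i$ depend on disjoint sets of rounds, so they are independent under $\mathcal D$. Each is a product of $N_i$ independent factors with mean one and values in $[1-\varepsilon,1+\varepsilon]$. Hence $\operatorname{Var}L_i\le e^{N_i\varepsilon^2}$.

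At most $m/10$ pairs have $N_i>10N/m$. Treating those separately, the total variation distance between $\mathcal D$ and the uniform mixture of the $\mathcal N_i$ is

$$\frac12\,\mathbb E_{\mathcal D}\Big|\frac1m\sum_i(L_i-1)\Big|\le\frac1{10}+\frac12\sqrt{\frac{e^{10N\varepsilon^2/m}}m}.$$

This must be at least $1/3$ for some value of the random choices. Therefore $N\ge m\log(m/5)/(10\varepsilon^2)=\Omega(a^2\log a/\varepsilon^2)$. ∎
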